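# Sub-Gaussian Concentration and Spectral-Span Glauber Gaps for Frustrated Ising Systems: A Proof Without Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu_{J,h}(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+\langle h,\sigma\rangle)$ be an Ising measure on $\{-1,+1\}^n$ with symmetric couplings of either sign and any external field. Assume that $0\preceq A:=J+D\prec I_n$ for some diagonal matrix $D$. We give one short argument for two known theorems. The first is the covariance bound $\mathrm{Cov}(\sigma)\preceq(I_n-A)^{-1}$, with its sub-Gaussian and field-stability consequences. The second is the Eldan–Koehler–Zeitouni lower bound $1-\lambda_{\max}(A)$ on the spectral gap of continuous-time heat-bath Glauber dynamics. The shortest earlier proofs we know, including Eriksson's, show that the Hubbard–Stratonovich field has a strongly log-concave law and then invoke the Brascamp–Lieb or Bakry–Émery theorem. We never compute that law. Instead we prove one inequality for a symmetric operator on functions of the spins, using the Poincaré inequality for a Gaussian and Cauchy–Schwarz. Applied to the solution of a linear system, it gives the covariance bound. Applied to an eigenvector and combined with Efron–Stein, it gives the gap. No constant is lost.

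**Keywords:** Ising model, Hubbard–Stratonovich transform, Glauber spectral gap, sub-Gaussian concentration, two-block Gibbs sampler, Bochner method.

**MSC 2020:** 82B20, 60E15, 60J27, 82C22.

## 1 Introduction

A symmetric matrix $J\in\mathbb R^{n\times n}$ and a vector $h\in\mathbb R^n$ determine the Ising measure

$$\mu_{J,h}(\sigma):=\frac{1}{Z(J,h)}\exp\Big(\frac12\sigma^\top J\sigma+\langle h,\sigma\rangle\Big),\qquad \sigma\in\{-1,+1\}^n, \tag{1}$$

where $Z(J,h)$ is the normalizing constant. Adding a diagonal matrix to $J$ does not change the measure. If the spectral span $\Delta_\lambda(J):=\lambda_{\max}(J)-\lambda_{\min}(J)$ is less than $1$, we may therefore replace $J$ by a matrix $A$ with $0\preceq A\prec I_n$.

Covariance bounds in this regime go back to Dyson, Lieb and Simon [2, Appendix D]. Bauerschmidt and Bodineau [3] proved a log-Sobolev inequality for the discrete gradient. Eldan, Koehler and Zeitouni [4] obtained the Glauber gap by stochastic localization, which also underlies the later treatments [5, 6]. Three recent papers avoid stochastic calculus: Eriksson [1], Genovese, Mikulincer and Piana [7], and Kumar, Sarkar, Tian and Zhu [8, Appendix C.2]. These are the closest to ours. Each writes $\mu_{J,h}$ as a mixture of product measures indexed by a Hubbard–Stratonovich field $Y$ and shows that the law of $Y$ is strongly log-concave. Each then imports a functional inequality for such laws, which in [1] is the Brascamp–Lieb inequality [9].

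That step can be omitted, because *the two conditional laws suffice*. Given $\sigma$, the field $Y$ is Gaussian with covariance $A$. Given $Y$, the spins are independent with variance at most $1$. Let $K$ be the Markov operator of the round trip $\sigma\to Y\to\sigma'$, and let $r>0$ be an eigenvalue of $I-K$. The two facts give

$$r-r^2\le\lambda_{\max}(A)\,r,$$

and dividing by $r$ produces the constant $1-\lambda_{\max}(A)$.

We use this mechanism to prove the main results of [1], its Theorems 2.2 and 3.1, in full and under the same numbers. Both assume $0\preceq A=J+D\prec I_n$, and $h$ is arbitrary.

1. *Concentration and field stability:* $\mathrm{Cov}(\sigma)\preceq(I_n-A)^{-1}$, together with the corresponding bounds on exponential moments, tails, KL divergence and total variation. The magnetization bound [1, Theorem 5.1(b)] follows too.

2. *Glauber gap:* the heat-bath generator has spectral gap at least $1-\lambda_{\max}(A)$. In particular the gap is at least $1-\Delta_\lambda(J)$ when $\Delta_\lambda(J)<1$.

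Compared with [1], the proof has no marginal potential or Hessian estimate, no Brascamp–Lieb inequality, no discrete derivatives and no Gaussian deconvolution. It also allows singular $A$, so the spectral-span bounds need no limit. The remaining statements of [1], Theorems 4.1 and 5.1(a), have independent elementary proofs there and are not treated here.

Several ingredients are borrowed. The channel $\sigma\to Y$ and the closing Efron–Stein comparison are those of [1], and the gradient bound in Lemma 2.1(b) is standard in such mixture arguments. The operator $K$ is the data-augmentation operator studied by Liu, Wong and Kong [10]. Comparing an operator with its square is the Bochner method [11], recently applied to single-site dynamics in [12, 13], and the cancellation of $r$ is as in Oppenheim's trickle-down argument [14]. Solving a Poisson equation to bound a variance follows Hörmander [15] and Helffer and Sjöstrand [16]. Our contribution is to apply these devices to the round trip $K$, where the required inequality is almost immediate.

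### Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. For $\mu=\mu_{J,h}$, let $\langle f,u\rangle_\mu:=\mathbb E_\mu[fu]$, with norm $\|\cdot\|_\mu$. The vector $\sigma_{-i}$ is $\sigma$ with coordinate $i$ removed. Total variation is half the $\ell^1$ distance.

We use two textbook inequalities [17, Chapter 3]. The *Gaussian Poincaré inequality* says that if $W$ is Gaussian with covariance $A\succeq0$, and $g$ is smooth and bounded with bounded gradient, then

$$\mathrm{Var}\,g(W)\le\mathbb E\big[\nabla g(W)^\top A\,\nabla g(W)\big]. \tag{2}$$

The *Efron–Stein inequality* says that for a product measure $\pi$ on $\{-1,+1\}^n$,

$$\mathrm{Var}_\pi(f)\le\sum_{i=1}^n\mathbb E_\pi\big[\mathrm{Var}_\pi(f\mid\sigma_{-i})\big]. \tag{3}$$

By Parseval's identity, each is just the inequality $\sum_{\alpha\ne0}c_\alpha^2\le\sum_\alpha\deg(\alpha)\,c_\alpha^2$. For (2), expand $z\mapsto g(\mathbb EW+A^{1/2}z)$ in orthonormal Hermite polynomials. For (3), expand $f$ in products of the standardized spins. Neither involves interacting spins or the hypothesis $A\prec I_n$.

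## 2 The Round-Trip Inequality and Sub-Gaussian Concentration

For $y\in\mathbb R^n$ and $u:\{-1,+1\}^n\to\mathbb R$, define a product measure and the mean of $u$ under it:

$$\pi_y(\sigma):=\prod_{i=1}^n\frac{e^{\sigma_i(y_i+h_i)}}{2\cosh(y_i+h_i)},\qquad g_u(y):=\sum_\sigma u(\sigma)\,\pi_y(\sigma).$$

**Lemma 2.1** (Round-Trip Inequality)**.** *Let $A=J+D\succeq0$ with $D$ diagonal. Take $\sigma\sim\mu=\mu_{J,h}$ and an independent $G\sim\mathcal N(0,I_n)$, and put*

$$Y:=A\sigma+A^{1/2}G,\qquad (Ku)(\sigma):=\mathbb E[g_u(Y)\mid\sigma],\qquad R:=I-K.$$

(a) *Given $Y$, the law of $\sigma$ is $\pi_Y$, and for all $f,u$,*

$$\langle f,Ru\rangle_\mu=\mathbb E\,\mathrm{Cov}(f,u\mid Y). \tag{4}$$

*In particular, $R$ is self-adjoint and positive semidefinite on $L^2(\mu)$, and its kernel consists of the constants.*

(b) *For every $u$, the random vector $b:=\mathrm{Cov}(\sigma,u\mid Y)\in\mathbb R^n$ satisfies*

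$$|b|^2\le\mathrm{Var}(u\mid Y),\qquad \|Ru\|_\mu^2\ \ge\ \mathbb E\big[\mathrm{Var}(u\mid Y)-b^\top Ab\big]. \tag{5}$$

*Proof.* (a) Put $X:=A^{1/2}\sigma+G$, so that $Y=A^{1/2}X$. Since $\mu=\mu_{A,h}$, the joint density of $(\sigma,X)$ is proportional to

$$e^{\frac12\sigma^\top A\sigma+\langle h,\sigma\rangle-\frac12|x-A^{1/2}\sigma|^2}=e^{-\frac12|x|^2+\langle A^{1/2}x+h,\,\sigma\rangle}.$$

Thus the law of $\sigma$ given $X$, and hence given $Y$, is $\pi_Y$. It follows that

$$\langle f,Ku\rangle_\mu=\mathbb E[f(\sigma)g_u(Y)]=\mathbb E[g_f(Y)g_u(Y)],$$

and subtracting this from $\mathbb E[fu]$ gives (4). Each $\pi_y$ has full support, so $\mathbb E\,\mathrm{Var}(u\mid Y)=0$ exactly when $u$ is constant.

(b) Under $\pi_Y$ the spins are independent with variance at most $1$. By Cauchy–Schwarz,

$$|b|^2=\mathrm{Cov}\big(\langle b,\sigma\rangle,u\mid Y\big)\le|b|\,\mathrm{Var}(u\mid Y)^{1/2},$$

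which is the first bound. Differentiating $\pi_y$ gives $\nabla g_u(y)=\mathrm{Cov}_{\pi_y}(\sigma,u)$. This gradient is bounded, and $b=\nabla g_u(Y)$. Since $R-R^2=K-K^2$,

$$\langle u,Ru\rangle_\mu-\|Ru\|_\mu^2=\mathbb E[g_u(Y)^2]-\mathbb E[(Ku)^2]=\mathbb E\,\mathrm{Var}\big(g_u(Y)\mid\sigma\big)\le\mathbb E[b^\top Ab].$$

The last step is (2), because $Y\sim\mathcal N(A\sigma,A)$ given $\sigma$. By (4), this is the second bound. □

**Theorem 2.2** (Covariance, Concentration, and Field Stability)**.** *Suppose that $0\preceq A=J+D\prec I_n$ with $D$ diagonal, and write $q(w):=w^\top(I_n-A)^{-1}w$. The following hold for every $h\in\mathbb R^n$.*

(a) ***Sub-Gaussian bound.*** *For all $w\in\mathbb R^n$,*

$$\ln\mathbb E_{\mu_{J,h}}\exp\langle w,\sigma-\mathbb E\sigma\rangle\le\tfrac12\,q(w). \tag{6}$$

*For $w\ne0$ and $t\ge0$, we have $\mathbb P(\langle w,\sigma-\mathbb E\sigma\rangle\ge t)\le e^{-t^2/(2q(w))}$.*

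(b) ***Covariance bound.*** *The matrix $\Sigma(J,h):=\mathrm{Cov}_{\mu_{J,h}}(\sigma)$ satisfies*

$$\Sigma(J,h)\preceq(I_n-A)^{-1}. \tag{7}$$

*In particular, if $\Delta_\lambda(J)<1$, then*

$$\Sigma(J,h)\preceq\big((1+\lambda_{\min}(J))I_n-J\big)^{-1}\preceq\frac{I_n}{1-\Delta_\lambda(J)}. \tag{8}$$

(c) ***Field stability.*** *For all $w\in\mathbb R^n$,*

$$D_{\mathrm{KL}}(\mu_{J,h}\|\mu_{J,h+w})\le\tfrac12\,q(w),\qquad\|\mu_{J,h}-\mu_{J,h+w}\|_{\mathrm{TV}}\le\tfrac12\sqrt{q(w)}. \tag{9}$$

*Moreover, $h\mapsto\mathbb E_{\mu_{J,h}}[\sigma]$ is Lipschitz in the Euclidean norm with constant $(1-\lambda_{\max}(A))^{-1}$.*

*Proof.* We start with (b), which implies the rest.

(b) The function $\ell:=\langle w,\sigma-\mathbb E\sigma\rangle$ is orthogonal to the kernel of $R$, so the finite linear system $Ru=\ell$ has a solution. Let $b=\mathrm{Cov}(\sigma,u\mid Y)$. By (4) and (5) respectively,

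$$\|\ell\|_\mu^2=\langle\ell,Ru\rangle_\mu=\mathbb E\langle w,b\rangle,\qquad \|\ell\|_\mu^2=\|Ru\|_\mu^2\ge\mathbb E\big[b^\top(I_n-A)b\big].$$

Subtract the second relation from twice the first and complete the square:

$$w^\top\Sigma(J,h)\,w=\|\ell\|_\mu^2\le\mathbb E\big[2\langle w,b\rangle-b^\top(I_n-A)b\big]\le q(w).$$

This is (7). The choice $D=-\lambda_{\min}(J)I_n$ gives (8).

(a) Let $\Psi(w)$ be the left side of (6). Both $\Psi$ and $\nabla\Psi$ vanish at $0$, and $\nabla^2\Psi(w)=\Sigma(J,h+w)$. Since (7) holds for every field, Taylor's formula gives $\Psi(w)\le\frac12q(w)$. Markov's inequality bounds the tail probability by $e^{-st+s^2q(w)/2}$ for $s\ge0$, and we take $s=t/q(w)$.

(c) By (1), the KL divergence in (9) equals $\Psi(w)$. The second bound follows from Pinsker's inequality $\|\mu-\nu\|_{\mathrm{TV}}^2\le\frac12D_{\mathrm{KL}}(\mu\|\nu)$. Finally, the Jacobian of $h\mapsto\mathbb E_{\mu_{J,h}}[\sigma]$ is $\Sigma(J,h)$, whose operator norm is at most $(1-\lambda_{\max}(A))^{-1}$ by (7). □

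## 3 The Spectral-Span Glauber Gap

In heat-bath dynamics, each spin is resampled at rate one from its conditional law under $\mu=\mu_{J,h}$. The generator and Dirichlet form are

$$L_Gf:=\sum_{i=1}^n\big(\mathbb E_\mu[f\mid\sigma_{-i}]-f\big),\qquad\mathcal E_G(f,f):=\sum_{i=1}^n\mathbb E_\mu\mathrm{Var}_\mu(f\mid\sigma_{-i}).$$

The gap $\lambda_1(-L_G)$ is the minimum of $\mathcal E_G(f,f)/\mathrm{Var}_\mu(f)$ over nonconstant $f$.

**Theorem 3.1** (Glauber Spectral Gap)**.** *Suppose that $0\preceq A=J+D\prec I_n$ with $D$ diagonal. For every $h\in\mathbb R^n$ and every $f:\{-1,+1\}^n\to\mathbb R$,*

$$\big(1-\lambda_{\max}(A)\big)\,\mathrm{Var}_\mu(f)\le\mathcal E_G(f,f). \tag{10}$$

*Thus $\lambda_1(-L_G)\ge1-\lambda_{\max}(A)$. In particular, $\lambda_1(-L_G)\ge1-\Delta_\lambda(J)>0$ if $\Delta_\lambda(J)<1$.*

*Proof.* Write $\lambda:=\lambda_{\max}(A)$, and let $Ru=ru$ with $r>0$ and $\|u\|_\mu=1$. By (4), $\mathbb E\,\mathrm{Var}(u\mid Y)=r$. Since $b^\top Ab\le\lambda|b|^2\le\lambda\,\mathrm{Var}(u\mid Y)$, inequality (5) gives

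$$r^2\ge(1-\lambda)\,r.$$

So every nonzero eigenvalue of $R$ is at least $1-\lambda$. The kernel of $R$ consists of the constants, and therefore

$$(1-\lambda)\,\mathrm{Var}_\mu(f)\le\langle f,Rf\rangle_\mu=\mathbb E\,\mathrm{Var}(f\mid Y)\le\sum_{i=1}^n\mathbb E\,\mathrm{Var}(f\mid\sigma_{-i},Y)\le\mathcal E_G(f,f).$$

The middle inequality is (3) for $\pi_Y$. The last one holds because further conditioning cannot increase an expected conditional variance. For the final assertion, take $D=-\lambda_{\min}(J)I_n$. □

## 4 An Explicit Benchmark

The classical Curie–Weiss example [18] shows that the constants cannot be improved uniformly in $n$. Fix $0\le\beta<1$, let $n\ge2$, and take $h=0$ and $J=A=\frac\beta n\mathbf 1\mathbf 1^\top$. Then $\lambda_{\max}(A)=\Delta_\lambda(J)=\beta$.

Put $S:=n^{-1/2}\sum_i\sigma_i$. Under the uniform measure $\mathbb P_0$, the variable $S$ converges in law to $\mathcal N(0,1)$ and satisfies $\mathbb P_0(|S|\ge t)\le2e^{-t^2/2}$. The tail bound makes $(1+S^2)e^{\beta S^2/2}$ uniformly integrable, so

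$$\mathrm{Var}_\mu(S)=\frac{\mathbb E_0[S^2e^{\beta S^2/2}]}{\mathbb E_0[e^{\beta S^2/2}]}\longrightarrow\frac1{1-\beta}\qquad(n\to\infty).$$

This matches (7) in the direction $\mathbf 1$. Also $\mathcal E_G(S,S)\le1$, so Theorem 3.1 gives $1-\beta\le\lambda_1(-L_G)\le1/\mathrm{Var}_\mu(S)$. Hence the gap tends to $1-\beta$.

## 5 Discussion and Open Directions

Lemma 2.1 needs only $A\succeq0$ and so holds at every temperature. The hypothesis $A\prec I_n$ enters afterwards, in completing a square and in making $1-\lambda$ positive. This separation suggests two questions.

1. **Entropy:** Entropy analogues of Theorem 3.1 are known [5, 8]. Our argument uses the self-adjointness of $K$ and does not prove them. Can they be derived in a similar way from the Gaussian log-Sobolev inequality alone?

2. **Larger spectral span:** The bound $|b|^2\le\mathrm{Var}(u\mid Y)$ replaces each conditional variance $\mathrm{sech}^2(Y_i+h_i)$ by $1$. Keeping these factors might give short proofs for particular models with $\Delta_\lambda(J)\ge1$, such as those treated in [6, 12].
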